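# False convergence of NCE with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise contrastive estimation (NCE) fits an unnormalized density by training a classifier to tell data from noise. If the noise is a Gaussian with the mean and covariance of the data, the asymptotic variance of NCE can be exponential in the dimension $d$. We ask what NCE returns at sample sizes too small for this asymptotic theory to apply.

We show that it converges to an explicit limit, which is in general wrong. For product models whose sufficient statistics are matched by the noise, the limit is the same for all balanced sample sizes between $d^{1+\varepsilon}$ and $e^{o(d)}$. For example, data with sharp modes at $\pm1$ are learned with modes near $\pm\sqrt3$. We also find the limit for exponentially many samples, up to the Chernoff exponent. For smooth pairwise models with no product structure, NCE with many noise samples returns the naive mean-field estimator.

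## 1 Introduction

NCE (Gutmann and Hyvärinen, 2012) estimates a density known up to normalization by logistic regression between data from $P$ and samples from a chosen noise distribution $Q$. In fixed dimension it is consistent, and it approaches maximum likelihood as the number of noise samples grows (Riou-Durand and Chopin, 2018). It performs badly when $P$ and $Q$ are far apart (Rhodes et al., 2020; Liu et al., 2021). Lee et al. (2022) showed that this happens for the standard choice of $Q$, the moment-matched Gaussian, even on a log-concave product distribution. There the Hessian is exponentially small and the asymptotic mean squared error is $e^{\Omega(d)}/n$.

Later work refined this picture. Chehab et al. (2023) compare asymptotic errors with and without annealing, and Ryu et al. (2024) give finite-sample upper bounds for regularized NCE. Micaletto (2026) gives finite-sample bounds for the normalizing constant, which apply once the Bayes classifier mislabels enough of the sample. In high dimension, at any affordable sample size, it typically mislabels none. For ordinary logistic regression, Candès and Sur (2020) and Chardon et al. (2024) determine when the estimator exists. Sur and Candès (2019) find a bias when $n\asymp d$, which disappears as $n/d\to\infty$.

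In this paper we determine **what NCE returns when the true classifier separates the sample**. One might expect the parameters to diverge, as in separable logistic regression. However, the NCE logit contains a fixed offset, coming from the noise density and the base measure, which cannot be rescaled. Moment matching also prevents the trainable features from separating the classes on their own. As a result the minimizer exists and concentrates, at a point which is generally not the truth. Even squaring the sample size does not move it. We know of no earlier result identifying this limit.

## 2 Overview of Results

We identify distributions with their densities. Let $X_1,\dots,X_n$ be the data, and let $Y_1,\dots,Y_m$ be independent samples from $Q$.

**Definition 1 (NCE loss).** For a model $p_{\theta,c}$ with free log-normalizer $c$,
$$L(\theta,c)=\sum_{j=1}^n\log\Big(1+\frac{m\,Q(X_j)}{n\,p_{\theta,c}(X_j)}\Big)+\sum_{k=1}^m\log\Big(1+\frac{n\,p_{\theta,c}(Y_k)}{m\,Q(Y_k)}\Big).$$

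For $n=m$ this is $2n$ times the empirical loss of Lee et al. We write "w.h.p." for "with probability tending to one as $d\to\infty$". The letter $C$ denotes constants that do not depend on $d,n,m$.

The first two theorems concern i.i.d. data from a product model. Let $p,q$ be positive densities on $\mathbb R^\ell$, with $p\propto\exp(\theta_*\cdot t+h)$ for a statistic $t:\mathbb R^\ell\to\mathbb R^r$. Set
$$P=p^{\otimes d},\qquad Q=q^{\otimes d},\qquad p_{\theta,c}(x)=\exp\Big(\sum_{i=1}^d[\theta_i\cdot t(x_i)+h(x_i)]-c\Big).$$
All $rd+1$ parameters are free. Write $\phi=\log(p/q)$ and $f_\delta=\phi+\delta\cdot t$. We assume that:

- $t$ and $\phi$ have finite moments of all orders under $p$ and $q$, and $|t|$ has an exponential moment under $p$;
- $1,\phi,t_1,\dots,t_r$ are linearly independent modulo null sets. That is, the model is identifiable and does not contain the noise.

The matching condition in the next theorem holds when $q$ is the moment-matched Gaussian and $t$ consists of linear and quadratic monomials.

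**Theorem 1 (The plateau).** *Suppose $\mathbb E_pt=\mathbb E_qt$ and $|t|$ has an exponential moment under $q$. Let $n,m\ge d^{1+\varepsilon_0}$ for a fixed $\varepsilon_0>0$, let $\log(nm)=o(d)$, and suppose*
$$\frac{\sqrt{\log(n/d)}}{\sqrt{\log(n/d)}+\sqrt{\log(m/d)}}\to\alpha\in[0,1].$$
*Let $\delta^\dagger\in\mathbb R^r$ be the unique minimizer of*
$$S_\alpha(\delta)=\alpha\sqrt{\operatorname{Var}_pf_\delta}+(1-\alpha)\sqrt{\operatorname{Var}_qf_\delta}.$$
*Then w.h.p. $L$ has a unique minimizer, and $\frac1d\sum_i|\hat\theta_i-\theta_*-\delta^\dagger|\to0$ in probability.*

Thus NCE selects the model whose log-ratio to the *noise* is closest to constant. For $n=m$ we always have $\alpha=1/2$, so the limit does not depend on the sample size. Section 6 computes it in examples. A sum of class standard deviations also appears, by design, in the minimax probability machine of Lanckriet et al. (2002).

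The model of Lee et al. has $t(x)=x^4$, which their Gaussian does not match. There, false convergence begins at an exponential sample size. Call a pair of positive densities $(\mu,\nu)$ *$a$-admissible* if both integrate $t$ and $\phi$, $\mathrm{KL}(\mu\|p)<a$, and $\mathrm{KL}(\nu\|q)<a$. Define
$$a_{\rm sep}=\inf\{a:\ \mathbb E_\mu t=\mathbb E_\nu t\text{ for some $a$-admissible pair}\},\qquad a_{\rm Ch}=-\min_{0\le\lambda\le1}\log\int p^\lambda q^{1-\lambda},$$
$$\Psi_a(\delta)=\inf_{0<s\le1}\frac{a+\log\mathbb E_pe^{-sf_\delta}}s+\inf_{0<s\le1}\frac{a+\log\mathbb E_qe^{sf_\delta}}s.$$

**Theorem 2 (Exponentially many samples).** *We always have $a_{\rm sep}<a_{\rm Ch}$. Let $n=m$ and $(\log n)/d\to a$.*

1. *If $a<a_{\rm sep}$, then w.h.p. $L$ has no minimizer.*
2. *If $a_{\rm sep}<a<a_{\rm Ch}$, then $\Psi_a$ has a unique minimizer $\delta_a$. W.h.p. $L$ has a unique minimizer, and $\frac1d\sum_i|\hat\theta_i-\theta_*-\delta_a|\to0$ in probability. Moreover $\delta_a\to0$ as $a\uparrow a_{\rm Ch}$.*
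3. *In the model of Lee et al., $a_{\rm sep}>0$ and $\delta_a<0$ for every $a\in(a_{\rm sep},a_{\rm Ch})$. Hence the limiting marginal has variance less than one, although data and noise both have variance one.*

The two terms of $\Psi_a$ are free energies of random energy models (Derrida, 1981). Biroli and Mézard (2024) use such models to study kernel density estimation with exponentially many samples.

Our last result needs no product structure and treats the data as fixed. Consider the pairwise model
$$p_{A,b,c}(x)=\exp\big(-V(x)-\tfrac12x^\top Ax+b\cdot x-c\big),\qquad x\in\mathbb R^d,$$
with $V\in C^2$ known and $A$ a free symmetric matrix. As in practice, let $Q=\mathcal N(\hat\mu,\hat\Sigma)$ match the empirical mean and covariance, with $\hat\Sigma$ normalized by $1/n$ and nonsingular. Let $R$ be the residual of $-V$ after $L^2(Q)$-projection onto polynomials of degree at most two. Put
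$$W=\frac1n\sum_jR(X_j)-\min_jR(X_j),\qquad A_{\rm MF}=\hat\Sigma^{-1}-\mathbb E_Q\nabla^2V.$$

**Theorem 3 (NCE computes the mean-field estimator).** *For each $K\ge1$ there are $C,\omega_0>0$ with the following property. Suppose that $\|\hat\Sigma^{1/2}\nabla^2V\hat\Sigma^{1/2}\|_{\rm op}\le K$ everywhere, $\operatorname{Var}_QR\ge d/K$, $\min_jR(X_j)\ge d/K$, $m\ge n$, and*
$$\omega:=\frac W{\sqrt{d\log m}}+\frac{\log d}{\log m}+\frac1{\sqrt{\log m}}+\sqrt{\frac{\log m}d}\le\omega_0.$$
*Then with probability at least $1-2/d$, $L$ has a unique minimizer, and in nuclear norm*
$$\frac1d\big\|\hat\Sigma^{1/2}(\hat A-A_{\rm MF})\hat\Sigma^{1/2}\big\|_*\le C\sqrt\omega.$$

The conditions on $R$ say that the model and the data are far from Gaussian. Appendix C verifies the hypotheses, with $W=O(\sqrt{d\log n})$, for smooth strongly log-concave data that are far from Gaussian. In that case $n=d^4$ and $m=d^k$, for a large constant $k$, give the bound $Ck^{-1/4}+o(1)$.

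The matrix $A_{\rm MF}$ sees only the first two moments of the data. If $V$ is a sum of one-coordinate terms, its off-diagonal entries are those of $\hat\Sigma^{-1}$, as in the naive mean-field estimator (Kappen and Rodríguez, 1998). Its defining equation is also a stationarity condition of Gaussian variational inference (Opper and Archambeau, 2009).

## 3 The plateau: Proof of Theorem 1

We proceed in three steps. Section 3.1 replaces the loss by a soft version of the gap between the most extreme data and noise samples. Section 3.2 bounds this gap from below at all parameters simultaneously. Section 3.3 constructs a parameter that nearly attains the bound.

Chaudhuri et al. (2022) used extreme values to analyze max-margin classifiers. The description of a random convex hull through large deviations goes back to Dyer et al. (1992).

### 3.1 Reducing the loss to extreme samples

Put $\boldsymbol\delta=(\theta_i-\theta_*)_{i\le d}$ and $T(x)=(t(x_i))_{i\le d}$. After shifting $c$, the logit is $F_{\boldsymbol\delta}-c$, where $F_{\boldsymbol\delta}(x)=\sum_if_{\delta_i}(x_i)=F_0(x)+\boldsymbol\delta\cdot T(x)$. Define
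$$\mathcal E(\boldsymbol\delta)=\log\sum_je^{-F_{\boldsymbol\delta}(X_j)}+\log\sum_ke^{F_{\boldsymbol\delta}(Y_k)},\qquad M(\boldsymbol\delta)=\max_kF_{\boldsymbol\delta}(Y_k)-\min_jF_{\boldsymbol\delta}(X_j).$$
Neither changes if a constant is added to $F_{\boldsymbol\delta}$, and
$$M\le\mathcal E\le M+\log(nm).\tag{1}$$

**Lemma 1.** *Let $F_{\boldsymbol\delta}$ be any family that is affine in a finite-dimensional parameter. Suppose $\mathcal E(\boldsymbol\delta)\to\infty$ as $|\boldsymbol\delta|\to\infty$, and $\mathcal E(\boldsymbol\delta^\circ)\le-3$. Then $L$ has a unique minimizer, and $\mathcal E(\hat{\boldsymbol\delta})\le\mathcal E(\boldsymbol\delta^\circ)+\log4$.*

*Proof.* Let $\tilde L=\sum_je^{c-F_{\boldsymbol\delta}(X_j)}+\sum_ke^{F_{\boldsymbol\delta}(Y_k)-c}$. Then $L\le\tilde L$ and $\min_c\tilde L=2e^{\mathcal E/2}$. Hence the closed set $\{L\le2e^{\mathcal E(\boldsymbol\delta^\circ)/2}\}$ is nonempty.

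On this set $L<\log2$, so every term of $\tilde L$ is at most one and $L\ge\tilde L/2\ge e^{\mathcal E/2}$. Its points therefore satisfy $\mathcal E(\boldsymbol\delta)\le\mathcal E(\boldsymbol\delta^\circ)+\log4$ and $F_{\boldsymbol\delta}(Y_1)\le c\le F_{\boldsymbol\delta}(X_1)$. So the set is compact and contains a minimizer.

By strict convexity of $\log(1+e^z)$, two minimizers have the same logit at every sample. If they were distinct, the whole line through them would consist of minimizers, contradicting compactness. ∎

### 3.2 Bounding the gap from below

We use two standard facts, justified in Appendix A.

**Lemma 2.** *(a) There is a universal $K_0$ such that, for $N\ge2$ i.i.d. points in $\mathbb R^k$, the following holds with probability at least $1-1/N$. Every half-space $H$ with $N\Pr(H)\ge K_0k\log N$ contains at least $N\Pr(H)/2$ of the points.*

*(b) If $\mathbb EZ=0$, $\mathbb EZ^2=s^2$ and $\mathbb EZ^4\le\rho s^4$ with $\rho\ge1$, then $\Pr\big(Z\ge s/(4\sqrt\rho)\big)\ge1/(16\rho)$.*

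**Lemma 3.** *Fix $K\ge1$ and $\eta>0$, and let $n\ge d^{1+\varepsilon_0}$. W.h.p., for all $\boldsymbol\delta$ and all $\mu=\bigotimes_i\mu_i$ with $K^{-1}\le\mu_i/p\le K$ and $D:=\mathrm{KL}(\mu\|P)\le(1-\eta)\log(n/d)$,*
$$\log\sum_je^{-F_{\boldsymbol\delta}(X_j)}\ge\log n-D-\mathbb E_\mu F_{\boldsymbol\delta}-C\sqrt d.$$
*The same holds with $(q,m,Y_k,-F_{\boldsymbol\delta})$ in place of $(p,n,X_j,F_{\boldsymbol\delta})$.*

*Proof.* Under $\mu$, the variable $Z=-\boldsymbol\delta\cdot(T-\mathbb E_\mu T)$ is a sum of independent centered terms. The $i$-th has variance at least $|\delta_i|^2/C$ and fourth moment at most $C|\delta_i|^4$. So $\mathbb EZ^4\le C(\mathbb EZ^2)^2$, and Lemma 2(b) gives $\mu(Z\ge0)\ge c_0>0$, uniformly in $\boldsymbol\delta$ and $\mu$.

Next, $\operatorname{Var}_\mu F_0\le Cd$. Also $\operatorname{Var}_\mu\log(\mu/P)\le CD$, because $z\log^2z\le C(z\log z-z+1)$ on $[K^{-1},K]$. By Chebyshev's inequality, the event
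$$Z\ge0,\qquad F_0\le\mathbb E_\mu F_0+C\sqrt d,\qquad\log(\mu/P)\le D+C\sqrt D$$
has $\mu$-probability at least $c_0/2$. It is contained in $H=\{F_{\boldsymbol\delta}\le\mathbb E_\mu F_{\boldsymbol\delta}+C\sqrt d\}$, so $P(H)\ge\frac{c_0}2e^{-D-C\sqrt D}$.

The set $H$ is a half-space in the $rd+1$ features $(F_0,T)$. With $u=\log(n/d)\to\infty$, we have $nP(H)\ge\frac{c_0}2d\,e^{\eta u-C\sqrt u}$ and $\log n\le Cu$. So Lemma 2(a) applies, and $H$ contains at least $nP(H)/2$ data points. Sum over these points and use $D\le d\log K$. The argument for the noise is identical. ∎

The next lemma lets us choose the $\mu_i$ from a finite list. It is also proved in Appendix A.

**Lemma 4.** *Let $S:\mathbb R^r\to(-\infty,\infty]$ be the supremum of a family of affine functions, with unique minimizer $\delta^\dagger$. For each $\varepsilon>0$ there is $c_1>0$ such that, for each $\eta>0$, the maximum of some finite subfamily is everywhere at least $S(\delta^\dagger)-\eta+c_1(|\delta-\delta^\dagger|-\varepsilon)_+$.*

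Introduce the notation
$$\tau=\sqrt{\tfrac{2\log(n/d)}d},\qquad\tau'=\sqrt{\tfrac{2\log(m/d)}d},\qquad\gamma=d(\tau+\tau'),\qquad J=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)>0.$$
Then $\tau,\tau'\to0$ and $\sqrt d+\log(nm)=o(\gamma)$. Moment matching gives the key identity
$$\mathbb E_pf_\delta-\mathbb E_qf_\delta=J\quad\text{for every }\delta.\tag{2}$$

By linear independence, each variance in $S_\alpha$ is a quadratic in $\delta$ with positive definite Hessian and positive minimum. So $S_\alpha$ is strictly convex and coercive. It is the supremum of the affine functions $\alpha\mathbb E_p[gf_\delta]+(1-\alpha)\mathbb E_q[g'f_\delta]$ over bounded $g,g'$ with $\mathbb E_pg=\mathbb E_qg'=0$, $\mathbb E_pg^2<1$ and $\mathbb E_qg'^2<1$.

Fix $\varepsilon,\eta$ and take the finite subfamily of Lemma 4. Given $\boldsymbol\delta$, let $(g_i,g_i')$ be the member that is largest at $\delta_i$, and set $\mu_i=(1-\tau g_i)p$ and $\nu_i=(1+\tau'g_i')q$. We have $\mathrm{KL}(\mu_i\|p)=\frac12\tau^2\mathbb E_pg_i^2+O(\tau^3)$, and similarly for $\nu_i$. Since the subfamily is finite, Lemma 3 applies to both products. Dropping the nonnegative terms $\log n-D$ and $\log m-D$, and using (2),
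$$\mathcal E(\boldsymbol\delta)\ge-Jd+\sum_i\big(\tau\,\mathbb E_p[g_if_{\delta_i}]+\tau'\,\mathbb E_q[g_i'f_{\delta_i}]\big)-C\sqrt d.$$
Replacing $\tau/(\tau+\tau')$ by its limit $\alpha$ changes the $i$-th summand by $o(\tau+\tau')(1+|\delta_i|)$. Hence w.h.p., for all $\boldsymbol\delta$,
$$\frac{\mathcal E(\boldsymbol\delta)+Jd}\gamma\ge S_\alpha(\delta^\dagger)-2\eta+\frac{c_1}{2d}\sum_i(|\delta_i-\delta^\dagger|-\varepsilon)_+.\tag{3}$$

### 3.3 Constructing a good parameter

At $\boldsymbol\delta^\dagger=(\delta^\dagger,\dots,\delta^\dagger)$ the extremes are governed by $\log n$, whereas (3) involves $\log(n/d)$. For polynomial $n$ this difference matters. We close it by using the free parameters to push back the most extreme samples, in the manner of Hebb's rule for associative memories.

**Lemma 5.** *For each $\eta>0$, w.h.p. some $\boldsymbol\delta^\circ$ satisfies $M(\boldsymbol\delta^\circ)\le-Jd+\gamma(S_\alpha(\delta^\dagger)+\eta)$.*

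*Proof.* Write $f=f_{\delta^\dagger}$ and $F=F_{\boldsymbol\delta^\dagger}$. List all samples as $z_1,\dots,z_N$, with $N=n+m$. Put $(s_k,\sigma_k^2,n_k)=(1,\operatorname{Var}_pf,n)$ for data and $(-1,\operatorname{Var}_qf,m)$ for noise. Define the deficit $D_k=-s_k(F(z_k)-\mathbb EF(z_k))$. By (2), $M(\boldsymbol\delta^\dagger)+Jd$ is the largest data deficit plus the largest noise deficit.

For $s\in[0,1]$ we have $\mathbb E_pe^{-s\phi}\le1$ and $\mathbb E_qe^{s\phi}\le1$. By Cauchy–Schwarz, $\mathbb E_pe^{-sf}$ and $\mathbb E_qe^{sf}$ are then finite for small $s>0$. So $\log\mathbb Ee^{sD_k}=\frac12ds^2\sigma_k^2(1+o(1))$ as $s\downarrow0$. For fixed $\zeta\in(0,1)$ and $0<y=o(d)$, Chernoff's bound gives, for large $d$,
$$\Pr\big(D_k>(1+\zeta)\sigma_k\sqrt{2dy}\big)\le e^{-y}.\tag{4}$$

By passing to subsequences, we may assume that $\log N/\log d$ tends to infinity or stays bounded. In the first case $\sqrt{d\log d}=o(\gamma)$. Then (4), with $y=\log(n_kd)$ and $\zeta$ small, shows that $\boldsymbol\delta^\circ=\boldsymbol\delta^\dagger$ works.

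Now suppose $N\le d^C$. Call $k$ *bad* if
$$D_k>h_k:=(1+\zeta)\sigma_k\sqrt{2d\log(n_k/d^{1-\zeta})}.$$
This has probability at most $\pi_k=d^{1-\zeta}/n_k$. Set
$$Z_k=s_k(T(z_k)-\mathbb ET),\qquad U=\sum_{k\text{ bad}}Z_k,\qquad U_k=U-\mathbf 1_{k\text{ bad}}Z_k.$$
The mean $\mathbb ET$ is common to both classes, so the $Z_k$ are independent and centered.

For $j\ge2$ and unit vectors $e$, the Marcinkiewicz–Zygmund inequality gives $\|e\cdot Z_k\|_{L^j}\le C_j$. Also $\||Z_k|\|_{L^j}\le C_j\sqrt d$. Fix $j$ with $N^{1/j}\le d^{\zeta/2}$, so that $\sum_k\pi_k^{1-1/j}\le2d^{1-\zeta/2}$. Hölder's inequality gives
$$|\mathbb EU|\le Cd^{1-\zeta/2},\qquad\mathbb E|U-\mathbb EU|^2\le\sum_k\mathbb E[\mathbf 1_{k\text{ bad}}|Z_k|^2]\le Cd^{2-\zeta/2}.$$
Thus w.h.p. the following hold for all $k$.

- $|U|\le d^{1-\zeta/5}$ and $|Z_k|\le d^{2/3}$, by Markov's inequality. Hence $|U_k|\le2d^{1-\zeta/5}$.
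- $|U_k\cdot Z_k|\le d^{\zeta/10}|U_k|\le2d^{1-\zeta/10}$. This uses independence of $U_k$ and $Z_k$, a high moment, and a union bound.
- $|Z_k|^2\ge c_2d$, by the exponential lower tail bound for sums of i.i.d. nonnegative variables.
- $D_k\le C_1\sqrt{d\log d}$, by (4).

Let $\xi=C_1\sqrt{d\log d}/(c_2d)$ and $\boldsymbol\delta^\circ=\boldsymbol\delta^\dagger+\xi U$. Up to a constant, $F_{\boldsymbol\delta^\circ}=F+\xi U\cdot(T-\mathbb ET)$. So in the expression for $M$, each deficit is replaced by
$$D_k-\xi\mathbf 1_{k\text{ bad}}|Z_k|^2-\xi\,U_k\cdot Z_k\le h_k+o(\sqrt d).$$
Finally, $h_k\le(1+\zeta)(1+\zeta/\varepsilon_0)^{1/2}\sigma_k\sqrt{2d\log(n_k/d)}$. Take $\zeta$ small. ∎

### 3.4 Putting things together

By (1) and Lemma 5, w.h.p. $\mathcal E(\boldsymbol\delta^\circ)\le-Jd+\gamma(S_\alpha(\delta^\dagger)+2\eta)$. This is below $-3$ because $\gamma=o(d)$. By (3), $\mathcal E$ is coercive, so Lemma 1 gives a unique minimizer. Evaluating (3) there gives
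$$\frac1d\sum_i|\hat\delta_i-\delta^\dagger|\le\varepsilon+10\eta/c_1.$$
Since $c_1$ does not depend on $\eta$, we may let $\eta\to0$ and then $\varepsilon\to0$. ∎

## 4 Exponentially many samples: Proof of Theorem 2

Section 4.1 treats the two thresholds, and Section 4.2 analyzes $\Psi_a$. We repeatedly use a consequence of linear independence:

$(*)$ If a positive density $\pi$ integrates $t$ and $\phi$, then $g\mapsto\mathbb E_\pi[g\,(1,t,\phi)]$ maps the bounded functions onto $\mathbb R^{r+2}$.

Let $\pi_\lambda\propto p^\lambda q^{1-\lambda}$ and $\Lambda(\lambda)=\log\int p^\lambda q^{1-\lambda}$. The function $\Lambda$ is strictly convex and vanishes at $0$ and $1$. Let $\lambda_c\in(0,1)$ be its minimizer. Then $\mathrm{KL}(\pi_\lambda\|q)=\lambda\Lambda'-\Lambda$ increases from $0$ to $a_{\rm Ch}$ on $[0,\lambda_c]$. Likewise, $\mathrm{KL}(\pi_\lambda\|p)=(\lambda-1)\Lambda'-\Lambda$ decreases from $a_{\rm Ch}$ to $0$ on $[\lambda_c,1]$.

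### 4.1 Locating the separation threshold

Let $\pi=\pi_{\lambda_c}$. By $(*)$, some bounded $g$ has $\mathbb E_\pi[g(1,t,\phi)]=(0,0,1)$. The densities $\mu=(1+\varepsilon g)\pi$ and $\nu=(1-\varepsilon g)\pi$ give $t$ the same mean. At $\varepsilon=0$, both $\mathrm{KL}(\mu\|p)$ and $\mathrm{KL}(\nu\|q)$ equal $a_{\rm Ch}$, and their derivatives are $-(1-\lambda_c)$ and $-\lambda_c$. Hence $a_{\rm sep}<a_{\rm Ch}$.

For part 1, take $a<a'<a_{\rm sep}$. The differences $\mathbb E_\nu t-\mathbb E_\mu t$ over $a'$-admissible pairs form a convex set that omits $0$. So some $w\ne0$ satisfies
$$\sup_\nu\mathbb E_\nu[w\cdot t]\le z:=\inf_\mu\mathbb E_\mu[w\cdot t].$$
By $(*)$, $z<\mathbb E_p[w\cdot t]$. Let $G(x)=\frac1d\sum_iw\cdot t(x_i)-z$.

Suppose $P(G<0)>e^{-a'd}$, and let $\mu$ be the one-block marginal of $P(\cdot\mid G<0)$. Then $\mu/p$ is bounded and $\mathbb E_\mu[w\cdot t]<z$. Superadditivity of relative entropy gives $\mathrm{KL}(\mu\|p)<a'$. Mixing in a little of $p$ makes $\mu$ positive and contradicts the definition of $z$. So $P(G<0)\le e^{-a'd}$, and similarly $Q(G>0)\le e^{-a'd}$.

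Thus w.h.p. $G(X_j)\ge0\ge G(Y_k)$ for all $j,k$. Also $G(X_1)>0$ w.h.p., by the law of large numbers. Adding $G$ to any logit then strictly decreases $L$, which proves part 1.

### 4.2 Analyzing the limiting objective

The following duality is proved in Appendix B.

**Lemma 6.** *For $a>0$ and $f\in L^1(p)$,*
$$\inf_{0<s\le1}\frac{a+\log\mathbb E_pe^{sf}}s=\sup_\mu\big\{a-\mathrm{KL}(\mu\|p)+\mathbb E_\mu f\big\},$$
*where $\mu$ ranges over densities with $\mathrm{KL}(\mu\|p)<a$ and $\log(\mu/p)$ bounded. The supremum is unchanged if boundedness is weakened to $f\in L^1(\mu)$. The infimum is attained when finite.*

In particular, $\Psi_a$ is a supremum of affine functions of $\delta$.

*Coercivity.* Let $a>a_{\rm sep}$, and take an admissible pair with $\mathbb E_\mu t=\mathbb E_\nu t$. Perturbing $\nu$ by means of $(*)$ gives admissible pairs with $\mathbb E_\nu t-\mathbb E_\mu t=\pm\varepsilon e_j$ for each basis vector $e_j$. Lemma 6 then gives $\Psi_a(\delta)\ge\varepsilon\|\delta\|_\infty-C$.

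*Strict convexity.* By Hölder's inequality, $(w,\delta)\mapsto w(a+\log\mathbb E_pe^{-f_\delta/w})$ is convex on $w\ge1$. Between two points where it is finite, the midpoint inequality is strict unless $f_\delta/w-f_{\delta'}/w'$ is constant. By linear independence, that forces $(w,\delta)=(w',\delta')$. Since the infimum over $w=1/s$ is attained, $\Psi_a$ is strictly convex where finite.

*Behavior at the truth.* For $0<a\le a_{\rm Ch}$, define $\lambda_-\le\lambda_c\le\lambda_+$ by $\mathrm{KL}(\pi_{\lambda_-}\|q)=\mathrm{KL}(\pi_{\lambda_+}\|p)=a$. Differentiating in $s$ shows that the infima in $\Psi_a(0)$ are attained at $1-\lambda_+$ and $\lambda_-$.

Freezing these two values of $s$ gives an upper bound for $\Psi_a$ that is exact at $0$. This bound is smooth near $0$, since by Hölder's inequality $|t|$ has an exponential moment under each $\pi_\lambda$ with $\lambda>0$. A convex function touched from above by a smooth one is differentiable at the point of contact. Therefore
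$$\Psi_a(0)=\Lambda'(\lambda_-)-\Lambda'(\lambda_+),\qquad\nabla\Psi_a(0)=\mathbb E_{\pi_{\lambda_-}}t-\mathbb E_{\pi_{\lambda_+}}t.\tag{5}$$

For $a_{\rm sep}<a<a_{\rm Ch}$, it follows that $\delta_a$ exists, is unique, and satisfies $\Psi_a(\delta_a)\le\Psi_a(0)<0$. At $a=a_{\rm Ch}$, (5) shows that the unique minimizer is $0$. For $\delta$ near $0$, $\Psi_a(\delta)$ is finite and concave in $a$, hence continuous in $a$. Pointwise convergence of finite convex functions is locally uniform, so $\delta_a\to0$ as $a\uparrow a_{\rm Ch}$.

### 4.3 Putting things together

Let $\boldsymbol\delta^\circ=(\delta_a,\dots,\delta_a)$. For $0<s\le1$,
$$\mathbb E\Big(\sum_je^{-F_{\boldsymbol\delta^\circ}(X_j)}\Big)^s\le n\,(\mathbb E_pe^{-sf_{\delta_a}})^d,$$
and similarly for the noise. By Markov's inequality, w.h.p. $\mathcal E(\boldsymbol\delta^\circ)\le d(\Psi_a(\delta_a)+\eta)$. This is below $-3$ for small $\eta$.

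Apply Lemma 4 to $\Psi_a$, with the affine functions from Lemma 6 that have bounded log-densities. The finitely many densities selected have divergences strictly below $a$, so Lemma 3 applies to their products. Choosing the best pair at each $\delta_i$ gives, w.h.p. for all $\boldsymbol\delta$,
$$\frac{\mathcal E(\boldsymbol\delta)}d\ge\Psi_a(\delta_a)-2\eta+\frac{c_1}d\sum_i(|\delta_i-\delta_a|-\varepsilon)_+.$$
Part 2 now follows from Lemma 1, as in Section 3.4.

In the model of Lee et al., $q=\mathcal N(0,1)$, $t=x^4$, and
$$p\propto e^{-x^4/(4\kappa)},\qquad\kappa=\mathbb E_px^4=\frac{\Gamma(1/4)^2}{4\Gamma(3/4)^2}\approx2.188.$$
As $a\to0$, the Donsker–Varadhan inequality gives $\mathbb E_\mu x^4\le\kappa+o(1)$ and $\mathbb E_\nu x^4\ge3-o(1)$, uniformly over admissible pairs. So $a_{\rm sep}>0$.

Let $m_2,m_4$ be the second and fourth moments of $\pi_\lambda$. Integration by parts gives $(1-\lambda)m_2+\lambda m_4/\kappa=1$. The function $v(\lambda)=m_2/2-m_4/(4\kappa)$ differs from $\Lambda'$ by a constant, so it increases strictly to $v(1)=1/4$. Eliminating $m_2$,
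$$\frac{m_4}\kappa=1+\frac{1-\lambda}{1+\lambda}\,\big(1-4v(\lambda)\big).$$
Both factors are positive and strictly decreasing on $(0,1)$. By (5), $\Psi_a'(0)>0$, and hence $\delta_a<0$. ∎

## 5 The mean-field limit: Proof of Theorem 3

We again bound $\mathcal E$ from both sides. Product tilts are no longer available, so we reach the tail of $Q$ with a transport map. Constants depend only on $K$. We take $\omega_0$ small, which forces $d$ to be large and $m\ge d$.

### 5.1 Gaussian preliminaries

Change variables to $z=\hat\Sigma^{-1/2}(x-\hat\mu)$. Then $Q=\mathcal N(0,I)$, and $\mathbb E$ will denote $\mathbb E_Q$. Orthogonality to quadratics gives $\mathbb ER=0$, $\mathbb E\nabla R=0$ and $\mathbb E\nabla^2R=0$. Consequently
$$\|\nabla^2R\|_{\rm op}\le2K,\qquad|\nabla R(z)|\le C(|z|+\sqrt d),\qquad d/K\le\sigma^2:=\mathbb ER^2\le Cd.$$
Up to a constant, and after reparametrizing $b$, the logit is $R+G$, where
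$$G(z)=\langle B,zz^\top-I\rangle+b\cdot z,\qquad B=\tfrac12\hat\Sigma^{1/2}(A_{\rm MF}-A)\hat\Sigma^{1/2}.$$

Let $\mathcal A=z\cdot\nabla-\operatorname{tr}\nabla^2$, and let $P_s=e^{-s\mathcal A}$ be the Ornstein–Uhlenbeck semigroup. We use the standard facts (Bakry et al., 2014)
$$\mathbb E[g\,\mathcal A\chi]=\mathbb E[\nabla g\cdot\nabla\chi],\qquad\mathbb E(\mathcal A\chi)^2=\mathbb E|\nabla\chi|^2+\mathbb E\|\nabla^2\chi\|_F^2,\qquad\operatorname{Var}g\le\mathbb E|\nabla g|^2.$$
Set $\psi=\int_0^\infty P_sR\,ds$, so that $\mathcal A\psi=R$. The relation $\nabla P_s=e^{-s}P_s\nabla$ gives $\mathbb E\nabla\psi=0$ and $\|\nabla^2\psi\|_{\rm op}\le K$.

Moreover, $\nabla^2\psi$ is $C$-Lipschitz in Frobenius norm. Indeed, for a unit vector $v$, symmetry of third derivatives gives $\partial_v\nabla^2P_sR=e^{-2s}\nabla P_s(\nabla^2R\,v)$. The vector field $\nabla^2R\,v$ is bounded by $2K$. Mehler's formula and Bessel's inequality therefore bound the Frobenius norm by $2Ke^{-3s}(1-e^{-2s})^{-1/2}$, which is integrable in $s$.

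### 5.2 Bounding the largest noise logit

Write $u=\log m$.

**Lemma 7.** *With probability at least $1-1/d$, $\max_kR(Y_k)\le\sigma\sqrt{2u}+C\omega\sqrt{du}$.*

*Proof.* Following Chatterjee (2009) and Nourdin and Viens (2009), consider $\Gamma=\nabla R\cdot\nabla\psi$. It satisfies $\mathbb E\Gamma=\sigma^2$ and $|\nabla\Gamma(z)|\le C(|z|+\sqrt d)$.

For $0\le\lambda\le1/(4K)$, the density $Q_\lambda\propto e^{\lambda R}Q$ is $\frac12$-strongly log-concave. Its Talagrand and log-Sobolev inequalities bound the 2-Wasserstein distance from $Q$ to $Q_\lambda$ by $2\lambda(\mathbb E|\nabla R|^2)^{1/2}\le C\lambda\sqrt d$. Hence
$$\frac{\partial}{\partial\lambda}\log\mathbb Ee^{\lambda R}=\lambda\,\mathbb E_{Q_\lambda}\Gamma\le\lambda\sigma^2+C\lambda^2d.$$
Chernoff's bound gives $\max_kR(Y_k)\le(u+\log d)/\lambda+\lambda\sigma^2/2+C\lambda^2d$ with the stated probability. Take $\lambda=\sqrt{2u}/\sigma$. ∎

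**Lemma 8.** *With probability at least $1-1/m$, for all $(B,b)$, with $s_G=(\mathbb EG^2)^{1/2}$,*
$$\max_k(R+G)(Y_k)\ge\sigma\sqrt{2u}-C\omega\sqrt{du}+\sqrt{\omega u/d}\,\|B\|_*+s_G/72.$$

*Proof.* Let $B_0$ be the matrix sign of $B$, so that $\|B_0\|_{\rm op}\le1$ and $\langle B_0,B\rangle=\|B\|_*$. For a constant $C_1$ chosen below, set
$$\chi=\frac{\sqrt d}\sigma\psi+\frac{\sqrt\omega}2z^\top B_0z,\qquad\tau=(1-C_1\omega)\sqrt{2u/d},\qquad\Phi(z)=z+\tau\nabla\chi(z).$$
We have $\|\nabla^2\chi\|_{\rm op}\le C$ and $\tau\le\sqrt2\,\omega$, so $\Phi$ is a diffeomorphism. Since $\mathbb E\nabla\chi=0$, the Poincaré inequality gives $\mathbb E[\nabla\chi\nabla\chi^\top]\preceq CI$.

Now $\mathcal A\chi=\frac{\sqrt d}\sigma R+\sqrt\omega\langle B_0,zz^\top-I\rangle$, and $R$ is orthogonal to quadratics. Therefore
$$\mathbb E(\mathcal A\chi)^2\le(1+2\omega)d,\qquad\mathbb E[\nabla R\cdot\nabla\chi]=\sigma\sqrt d,\qquad\mathbb E[\nabla G\cdot\nabla\chi]=2\sqrt\omega\,\|B\|_*.$$
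By the Poincaré inequality and Section 5.1, each of $|\nabla\chi|^2$, $\|\nabla^2\chi\|_F^2$ and $\nabla R\cdot\nabla\chi$ has variance at most $Cd$. The function $\nabla G\cdot\nabla\chi$ has gradient $2B\nabla\chi+\nabla^2\chi\nabla G$, so its variance is at most $Cs_G^2$. Also $\mathbb E|\nabla\chi^\top B\nabla\chi|\le C\|B\|_*$.

For any event $E$, a change of variables gives $Q(\Phi(E))=\mathbb E[\mathbf 1_Ee^{-D}]$, where $D=\frac12(|\Phi|^2-|z|^2)-\log\det\nabla\Phi$. Taylor expansion gives
$$\begin{aligned}D&\le\tau\mathcal A\chi+\tfrac{\tau^2}2\big(|\nabla\chi|^2+\|\nabla^2\chi\|_F^2\big)+C\tau^3d,\\R\circ\Phi&\ge R+\tau\nabla R\cdot\nabla\chi-K\tau^2|\nabla\chi|^2,\\G\circ\Phi&=G+\tau\nabla G\cdot\nabla\chi+\tau^2\nabla\chi^\top B\nabla\chi.\end{aligned}$$
Gaussian hypercontractivity gives $\mathbb EG^4\le81s_G^4$, so $Q(G\ge s_G/36)\ge1/1296$ by Lemma 2(b). Apply the inequalities of Chebyshev and Markov to the remaining terms. This yields an event $E$ with $Q(E)\ge1/2592$ on which
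$$\begin{aligned}D&\le\tfrac12\tau^2d(1+2\omega)+C\tau\sqrt d+C\tau^3d,\\R\circ\Phi&\ge\tau\sigma\sqrt d-C\sqrt d-C\tau^2d,\\G\circ\Phi&\ge(\tfrac1{36}-C\tau)s_G+(2\tau\sqrt\omega-C\tau^2)\|B\|_*.\end{aligned}$$

The constants here do not depend on $C_1$. The first bound is at most $u(1-C_1\omega+C\omega)$, which is at most $u-4\log d$ for large $C_1$. For small $\omega_0$, the other two bounds sum to at least the level in the statement.

The set $H$ on which $R+G$ reaches that level thus contains $\Phi(E)$, and $mQ(H)\ge d^4/2592$. It is a half-space in the at most $3d^2$ features $(R,z,zz^\top)$, and $\log m\le d$. By Lemma 2(a), every such $H$ contains a noise sample. ∎

### 5.3 Putting things together

By moment matching, $G$ averages to zero over the data. Hence
$$\min_j(R+G)(X_j)\le\frac1n\sum_jR(X_j)=\min_jR(X_j)+W.$$
Let $\mathcal E_0=\sigma\sqrt{2u}-\min_jR(X_j)$. Note that $W\le\omega\sqrt{du}$ and $\log(nm)\le2\omega\sqrt{du}$. So (1) and Lemmas 7 and 8 give
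$$\mathcal E(0,0)\le\mathcal E_0+C\omega\sqrt{du},\qquad\mathcal E(B,b)\ge\mathcal E_0-C\omega\sqrt{du}+\sqrt{\omega u/d}\,\|B\|_*+s_G/72.$$
The second bound makes $\mathcal E$ coercive. The first is at most $C\omega d-d/K\le-3$. Lemma 1 yields a unique minimizer with $\|\hat B\|_*\le C\sqrt\omega\,d$. ∎

## 6 Examples

In each example $q$ is the moment-matched Gaussian, and we apply Theorem 1.

**Misplaced modes.** Let $p\propto e^{-\beta(x^2-1)^2}$, with $h=-\beta x^4$, $t=x^2$ and $\theta_*=2\beta$. Up to a constant, $f_\delta/\beta=wx^2-x^4$, where $w=(\theta_*+\delta)/\beta+O(1/\beta)$. As $\beta\to\infty$, $x^2$ concentrates at $1$ under $p$, and $q$ tends to $\mathcal N(0,1)$. Therefore
$$S_\alpha/\beta\to(1-\alpha)\sqrt{2(w-6)^2+24}.$$
For $\alpha<1$, convexity gives $(\theta_*+\delta^\dagger)/\beta\to6$. The data have modes at $\pm1$, while the modes of the limiting model tend to $\pm\sqrt3$.

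**More noise can hurt.** Take the densities $p,q$ of Lee et al., but fix the quartic term and learn the coefficient of $t=x^2$. With $y=\delta+\frac12$,
$$S_\alpha=\alpha\sqrt{(\kappa-1)y^2-y+\tfrac14}+(1-\alpha)\sqrt{2y^2-6y/\kappa+6/\kappa^2}.$$
So $S_\alpha'(0)\approx0.434\,\alpha-0.600\,(1-\alpha)$, which vanishes only at $\alpha\approx0.58$. The limit is correct for a suitable $m\ll n$, and becomes wrong if noise samples are added until $m=n$.

**A flat Hessian does not force failure.** With the same $p,q$ and $t=x$, symmetry gives $\delta^\dagger=0$. The Hessian bound of Lee et al. still applies, since it uses only fourth moments of $t$. Nevertheless, $d^{1+\varepsilon_0}$ samples make the average coordinate error vanish.

**Spurious edges.** Let each block be a three-vertex chain,
$$p\propto\exp\big(-V(x)+x_2(x_1+x_3)\big),\qquad V=x_1^4+x_2^4+x_3^4,$$
with covariance $\Sigma$. Learn the full quadratic term $-\frac12x^\top Ax$ of each block. At $\alpha=0$, stationarity reads $\operatorname{Cov}_q(xx^\top,f_\delta)=\Sigma\,\mathbb E_q[\nabla^2f_\delta]\,\Sigma=0$. So the limit is $A=\Sigma^{-1}-\mathbb E_q\nabla^2V$, as in Theorem 3.

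Put $g(x_2)=\mathbb E_p[x_1\mid x_2]$. By conditional independence,
$$A_{13}\det\Sigma=\Sigma_{12}\Sigma_{23}-\Sigma_{13}\Sigma_{22}=(\mathbb E_p[x_2g])^2-\mathbb E_p[g^2]\,\mathbb E_p[x_2^2].$$
The function $g$ is the derivative of the log-Laplace transform of a non-Gaussian density, so it is not linear. Hence $A_{13}<0$, although the true model has no such edge. By continuity in $\alpha$, the spurious edge appears for $n=d^2$ and $m=d^k$ with $k$ a large constant.

## 7 Conclusion

With Gaussian noise and affordable sample sizes, the failure of NCE can take the form of a bias. The estimate exists, is reproducible across samples, and is stable as the sample grows, so these usual checks do not reveal the error.

Our guarantees average over coordinates or eigenvalues, and Theorems 1 and 2 give no rates. We have not treated $a\ge a_{\rm Ch}$. For dependent coordinates we treated only the regime in which $\log m$ is much larger than $\log n$. It would be interesting to know for which dependent models the formula of Theorem 1 holds at every $\alpha$.

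## A Proofs of Lemmas 2 and 4

*Lemma 2(a).* We use the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). For a class of VC dimension $v$, with probability at least $1-\eta$, every set $H$ in the class satisfies
$$\Pr(H)-\Pr\nolimits_N(H)\le2\sqrt{\Pr(H)\,\frac{v\log(2N+1)+\log(4/\eta)}N},$$
where $\Pr_N$ is the empirical measure. Take $v=k+1$ and $\eta=1/N$.

*Lemma 2(b).* We may assume $s>0$. Hölder's inequality gives $\mathbb EZ_+=\frac12\mathbb E|Z|\ge s/(2\sqrt\rho)$. The Paley–Zygmund inequality gives $\Pr(Z_+\ge\frac12\mathbb EZ_+)\ge(\mathbb EZ_+)^2/(4s^2)\ge1/(16\rho)$.

*Lemma 4.* Since $S$ is lower semicontinuous, some $c_1>0$ satisfies $S>S(\delta^\dagger)+c_1\varepsilon$ on the sphere $|\delta-\delta^\dagger|=\varepsilon$. By compactness, the maximum $\underline S$ of some finite subfamily exceeds $S(\delta^\dagger)+c_1\varepsilon$ on this sphere and exceeds $S(\delta^\dagger)-\eta$ on the closed ball. The function $\underline S$ is convex and $\underline S(\delta^\dagger)\le S(\delta^\dagger)$. So outside the ball, $\underline S(\delta)\ge S(\delta^\dagger)+c_1|\delta-\delta^\dagger|$. ∎

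## B Proof of Lemma 6

Let $D=\mathrm{KL}(\mu\|p)<a$ and $f\in L^1(\mu)$. The Donsker–Varadhan inequality gives $\mathbb E_\mu f\le(D+\log\mathbb E_pe^{sf})/s$. Since $a-D+D/s\le a/s$ for $s\le1$, the infimum dominates both versions of the supremum.

Conversely, let $\mathcal M$ be the convex set of densities with $\log(\mu/p)$ bounded, and suppose the supremum is finite. Mixing with $p$ shows that it is unchanged if we allow $D\le a$. The objective is concave, the constraint is convex, and $p$ is strictly feasible. By Lagrange duality, for some $\lambda\ge0$ the supremum equals
$$\sup_{\mu\in\mathcal M}\{(1+\lambda)(a-D)+\mathbb E_\mu f\}=\frac1s\Big(a+\sup_{\mu\in\mathcal M}\{\mathbb E_\mu[sf]-D\}\Big),\qquad s=\frac1{1+\lambda}.$$

Let $g_k$ be $sf$ clipped to $[-k,k]$, let $Z_k=\mathbb E_pe^{g_k}$, and take $\mu=pe^{g_k}/Z_k$. Then $\mathbb E_\mu[sf]-D\ge\log Z_k-e^{-k}\mathbb E_p|f|/Z_k$, which tends to $\log\mathbb E_pe^{sf}$. This proves equality, with the infimum attained at this $s$. ∎

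## C The hypotheses of Theorem 3 for log-concave data

**Lemma 9.** *Let the data be i.i.d. from a member $P$ of the pairwise model, with $\|\nabla^2V\|_{\rm op}\le K$ and $K^{-1}I\preceq-\nabla^2\log P\preceq KI$. Let $Q_0$ and $R_0$ be the population versions of $Q$ and $R$. Suppose $\mathrm{KL}(P\|Q_0)\ge d/K$ and $\operatorname{Var}_{Q_0}R_0\ge d/K$. If $n\ge d^4$ and $\log n=o(d)$, then w.h.p. the hypotheses of Theorem 3 on $V$ and $R$ hold with a larger constant, and $W\le C\sqrt{d\log n}$.*

*Proof.* Center $P$. The Brascamp–Lieb and Cramér–Rao inequalities place its covariance between $K^{-1}I$ and $KI$. Since $R_0$ differs from $\log(P/Q_0)$ by a quadratic,
$$\mathbb E_PR_0=\mathbb E_PR_0-\mathbb E_{Q_0}R_0=\mathrm{KL}(P\|Q_0)+\mathrm{KL}(Q_0\|P)\ge d/K.$$
As in Section 5.1, $|\nabla R_0(x)|\le C(|x|+\sqrt d)$. So $\operatorname{Var}_PR_0\le Cd$, and $R_0$ is $C\sqrt d$-Lipschitz on a ball of radius $C\sqrt d$ that has $P$-mass at least $1-e^{-d}$. Concentration for strongly log-concave measures gives $\max_j|R_0(X_j)-\mathbb E_PR_0|\le C\sqrt{d\log n}$ w.h.p.

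It remains to pass from $R_0$ to $R$. The squared errors of $\hat\mu$ and of $\hat\Sigma$ in Frobenius norm are $O_P(d^2/n)$, so $\chi^2(Q\|Q_0)=O_P(d^2/n)$. The difference $R_0-R$ is the $L^2(Q)$-projection of $R_0$ onto quadratics. Its Hermite coefficients are $\mathbb E_QR_0$, $\mathbb E_Q\nabla R_0$ and $\frac12\mathbb E_Q\nabla^2R_0$, all of which vanish when $Q=Q_0$.

By Cauchy–Schwarz, the first two have norm $O_P(d^{3/2}/\sqrt n)$, and the third has operator norm $O_P(d/\sqrt n)$. Thus $R_0-R$ is $O_P(d^2/\sqrt n)=O_P(1)$, both on the ball and in $L^2(Q)$. Since $\mathbb E_{Q_0}R_0^4\le Cd^2$, the same inequality gives $\mathbb E_QR_0^2=\mathbb E_{Q_0}R_0^2+O_P(1)$. The claims follow. ∎
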